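# Optimal Conditional Root-Mean-Square Error of the Bayesian MMSE Estimator of Classification Error over All Priors in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

With conjugate priors, the Bayesian minimum mean-square-error (MMSE) estimator of the error of linear discriminant analysis (LDA) has a conditional root-mean-square error (RMS) that need not vanish when the dimension $p$ and the sample size $n$ grow proportionally. This paper determines how much can be gained by changing the prior. If the two class means are a priori independent, no prior removes the defect. If they may be dependent, then for any $M$ prespecified feature sets there is one prior whose conditional RMS is $O(\sqrt{\log(2M)/n})$ on all of them. This order cannot be improved: for the subsets of $d$ features, every prior has worst-case conditional RMS at least a constant times $\sqrt{\min(d,n)/n}$. No feature selection is involved, and an elementary non-Bayesian estimator has RMS $O(n^{-1/2})$ on every feature set. For proportional $p$ and $n$ and priors on a bounded uncertainty class, we obtain a criterion covering every family of feature sets: a conditionally consistent prior exists if and only if the family has $e^{o(p)}$ members.

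## 1. Introduction

A classifier designed from a small sample is usually reported with an error estimate computed from that same sample. The value of the report depends on the distance between the estimate $\hat\varepsilon$ and the true error $\varepsilon$. For a feature-label distribution with parameter $\mu$ and a sample $S_n$, this distance is measured by the conditional RMS,

$$
\mathrm{RMS}[\hat\varepsilon\mid\mu]=\sqrt{E_{S_n}[(\hat\varepsilon-\varepsilon)^2\mid\mu]}.
$$

Dalton and Dougherty [1] proposed estimating $\varepsilon$ by its posterior mean, and proved consistency in fixed dimension [2]. Zollanvari and Dougherty [3] analyzed this estimator for LDA with known covariance and independent Gaussian priors on the class means, letting $p$, $n$ and the prior certainty grow together. Their unconditional RMS, which averages over the prior, tends to zero. Their conditional RMS tends to the absolute value of a bias.

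This bias is present even when the priors are centered at the true means. Take balanced classes, let $p/n\to J$, and let $\gamma$ be the limiting ratio of prior certainty to class sample size. As the classes merge, the limit in [3] becomes

$$
\Phi\left(\frac{\sqrt J}{1+\gamma}\right)-\frac12,
$$

where $\Phi$ is the standard normal distribution function. Accordingly, the sample size tabulated in [3] for a conditional RMS of $0.05$ rises from $62$ at $p=2$ to $2056$ at $p=128$. Bias-corrected non-Bayesian estimators go back at least to [4], and some are consistent under proportional growth [5, 6]. One may therefore ask whether a better prior would do as well.

That a prior can behave badly for a particular high-dimensional functional has been known since Stein [7]. The work closest to ours is that of Ritov, Bickel, Gamst and Kleijn [8], which builds on [9, 10]. In the white noise model, they show that a prior on a smoothness class must miss the rate $n^{-1/2}$ for some bounded linear functional. They trace this to the plug-in property of Bayesian estimators, and they observe that priors can be tailored to a single parameter or a small set of parameters.

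The obstruction found here is of a different kind. It applies to priors with unrestricted support, including flat priors, in a problem where a plug-in estimator succeeds. We also determine how small the set of targets must be. Our targets are the errors of LDA on several feature sets, as when competing marker panels are assessed under one body of prior knowledge.

We work in the balanced case of the model of [3]. The classes are $N(\mu_0,I_p)$ and $N(\mu_1,I_p)$, they are equally likely, and each contributes $n/2$ sample points. For a nonempty set $A\subseteq\{1,\dots,p\}$, write $x_A$ for the vector $x$ with its coordinates outside $A$ set to zero. LDA on $A$ assigns $x$ to class 0 when the Anderson statistic

$$
W_A(x)=\left(x-\frac{\bar x_0+\bar x_1}{2}\right)\cdot(\bar x_0-\bar x_1)_A
$$

is positive. Throughout, $\varphi=\Phi'$, $|\cdot|$ denotes Euclidean norm or cardinality, and $\|\cdot\|_q$ is the $L^q$ norm. The letters $c,C$ denote positive absolute constants whose values may change.

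## 2. Bayesian MMSE Error Estimator under an Arbitrary Prior

Define

$$
\theta=\tfrac{\sqrt n}{2}(\mu_0-\mu_1),\quad \omega=\tfrac{\sqrt n}{2}(\mu_0+\mu_1),\quad
X=\tfrac{\sqrt n}{2}(\bar x_0-\bar x_1),\quad Y=\tfrac{\sqrt n}{2}(\bar x_0+\bar x_1).
$$

Then $X\sim N(\theta,I)$ and $Y\sim N(\omega,I)$ are independent and jointly sufficient. Put $R_A=|X_A|$, $w_A=X_A/R_A$, and

$$
u_A=\frac{w_A\cdot(\omega-Y+\theta)}{\sqrt n},\qquad v_A=\frac{w_A\cdot(\omega-Y-\theta)}{\sqrt n}.
$$

The true error of LDA on $A$ is

$$
\varepsilon_A=\frac{1-g_A}{2},\qquad g_A=\Phi(u_A)-\Phi(v_A). \tag{1}
$$

We will often use the identity

$$
X_A\cdot\theta=\tfrac12\sqrt n\,R_A\,(u_A-v_A). \tag{2}
$$

A *prior* is any nonzero measure $\pi$ on $\mu=(\mu_0,\mu_1)$ whose marginal likelihood is finite everywhere. It may be improper, and it may depend on $n$, $p$ and the feature sets under study. The Bayesian MMSE error estimator is $\hat\varepsilon^{\pi}_A=E_\pi[\varepsilon_A\mid S_n]$.

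Let $\Theta_L=\{\mu:|\mu_0|\le L,\ |\mu_1|\le L\}$ and $\Theta=\Theta_1$. The performance of a prior on a family $\mathcal A$ of feature sets is

$$
\rho(\pi,\mathcal A)=\max_{A\in\mathcal A}\ \sup_{\mu\in\Theta}\ \mathrm{RMS}[\hat\varepsilon_A^{\pi}\mid\mu].
$$

The maximum is outside the expectation, so each feature set is fixed before the sample is drawn.

By the *Kolmogorov conditions* we mean $n,p\to\infty$ with $p/n\to J\in(0,\infty)$. A sequence of priors is *conditionally consistent* for the families $\mathcal A_p$ if $\rho(\pi_p,\mathcal A_p)\to0$.

## 3. A Non-Bayesian Benchmark

Correcting the sample Mahalanobis distance for its bias, as in [4], gives

$$
\tilde\varepsilon_A=\Phi\left(-\frac{(R_A-|A|/R_A)_+}{\sqrt n}\right).
$$

The following theorem records the finite-sample facts that we need about this classical estimator. All proofs are in the Appendix.

**Theorem 1.** *For all $n,p,\mu,A$ and $z\ge0$,*

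$$
P\left(\sqrt n\,|\tilde\varepsilon_A-\varepsilon_A|>4(1+z)\ \middle|\ \mu\right)\le 8e^{-z^2/2}. \tag{3}
$$

*Conversely, if $|A|\le n$, every estimator of $\varepsilon_A$ has conditional RMS at least $c/\sqrt n$ at some $\mu\in\Theta$.* ∎

The rate $n^{-1/2}$ is also available from a single fitted Gaussian model. Substituting $X_i-1/X_i$ for $\theta_i$ and $Y$ for $\omega$ in (1) gives conditional RMS at most $2/\sqrt n$ whenever $|A|\ge3$; see the remark after Lemma 7. Thus the lower bounds below are specific to posterior means. They do not hold for plug-in estimators in general, or for the generalized resubstitution estimators of [11].

## 4. Conditional RMS under Independent and Joint Priors

### 4.1. Independent Class Priors

The framework of [1, 3] takes the parameters of the two classes to be a priori independent. Within that framework, the asymptotic bias cannot be removed.

**Theorem 2.** *Under the Kolmogorov conditions, let $\pi_p=\pi_{p,0}\otimes\pi_{p,1}$, where $\pi_{p,i}$ is an arbitrary prior on $\mu_i$. Let $\mathcal A_p$ consist only of the full feature set. Then*

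$$
\liminf_{p\to\infty}\rho(\pi_p,\mathcal A_p)>0.\qquad ∎
$$

Each factor may be hierarchical or heavy-tailed, with arbitrary dependence among features.

### 4.2. Joint Priors

Dependence between the classes removes the dimension from the bound.

**Theorem 3.** *For all $n,p$ and every family $\mathcal A$ of $M$ feature sets, there is a probability measure $\pi$ on $\Theta$ such that*

$$
\rho(\pi,\mathcal A)\le\sup_{\mu\in\Theta}\sqrt{E\left[\max_{A\in\mathcal A}(\hat\varepsilon^\pi_A-\varepsilon_A)^2\ \middle|\ \mu\right]}\le C\sqrt{\frac{\log 2M}{n}}.\qquad ∎
$$

For the single classifier studied in [3], this gives conditional RMS $O(n^{-1/2})$ in every dimension.

The prior is least favorable for a Bregman loss centered at $\tilde\varepsilon$. The argument uses two known principles: the posterior mean is the Bayes rule for every Bregman loss [12], and maximizing the Bayes risk produces a minimax rule [13].

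## 5. Conditional RMS for Many Feature Sets

### 5.1. Lower Bound for Every Prior

The logarithm in Theorem 3 looks like the cost of placing a maximum inside the expectation. The next theorem shows that it remains when the maximum is outside.

**Theorem 4.** *Let $d\le p$, and let $\mathcal P_d$ be the family of nonempty subsets of $\{1,\dots,d\}$. For every $n$ and every prior $\pi$,*

$$
\rho(\pi,\mathcal P_d)\ge c\sqrt{\frac{\min(d,n)}{n}}.\qquad ∎
$$

Taking $d=\lfloor\log_2(M+1)\rfloor$ and using Theorem 3 gives the exact order.

**Corollary 5.** *For all $n,p$ and $1\le M<2^p$,*

$$
c\sqrt{\frac{\min(\log 2M,n)}{n}}\ \le\ \max_{|\mathcal A|\le M}\ \inf_\pi\ \rho(\pi,\mathcal A)\ \le\ C\sqrt{\frac{\min(\log 2M,n)}{n}}.\qquad ∎
$$

The proof of Theorem 4 constructs two nested random sets $B^*\subseteq G^*$. Jointly with the sample, $B^*$ is distributed like a prespecified set with substantial signal, and $G^*$ like a prespecified set with much less. If the estimator is accurate on both, a posterior draw $\theta'$ must satisfy $X_{G^*\setminus B^*}\cdot\theta'<0$ with high probability. The monotone likelihood ratio of the Gaussian model limits this probability to $1/2$, whatever the prior.

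### 5.2. Criterion for Conditional Consistency

Corollary 5 concerns the worst family of a given size. Under the Kolmogorov conditions, size alone decides consistency for every family.

**Theorem 6.** *Assume the Kolmogorov conditions, fix $L\ge1$, and let $\mathcal A_p$ be any nonempty families of feature sets. There is a conditionally consistent sequence of priors supported on $\Theta_L$ if and only if*

$$
\log|\mathcal A_p|=o(p).\qquad ∎
$$

For example, one prior can serve all sets of at most $k_p$ features if $k_p=o(p)$. No such prior serves any exponentially large collection of sets, however the collection is chosen.

## 6. Examination of Sample Size and Reported Accuracy

Let the desired conditional RMS be $\tau$, smaller than an absolute constant. For one feature set and a suitable joint prior, a sample size of order $\tau^{-2}$ suffices. For the worst family of $M$ sets, the necessary and sufficient order is $\tau^{-2}\log 2M$. In particular, if one prior must serve all subsets of the $p$ features, linear growth in $p$, as in the conditional table of [3], is unavoidable. The estimator $\tilde\varepsilon$ needs only order $\tau^{-2}$ in each case.

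The sample-conditioned MSE of [2], which is the posterior variance of the true error, does not reveal the failure. Lemma 8 shows that for every prior, every $\mu$ and every $|A|\ge3$,

$$
E\left[\mathrm{Var}_\pi(\varepsilon_A\mid S_n)\ \middle|\ \mu\right]\le n^{-1/2}. \tag{4}
$$

Thus the reported MSE tends to zero even at parameters where the actual conditional MSE stays bounded away from zero.

## 7. Conclusion

The conditional RMS found in [3] can be reduced to order $n^{-1/2}$, but only by making the class means a priori dependent. The improvement extends to $M$ feature sets at a cost of $\sqrt{\log 2M}$, and this cost is optimal.

The results concern orders of magnitude and known covariance. The constant in Theorem 4 is not evaluated, and the prior in Theorem 3 is defined by an optimization problem rather than in closed form. We do not know whether the support condition in Theorem 6 can be removed.

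## Appendix

Let $\mu'$ be a draw from the posterior, generated from $(X,Y)$ with independent randomness. Primed quantities are computed from $\mu'$ and the observed sample. Thus

$$
\hat g_A:=E[g'_A\mid X,Y]=1-2\hat\varepsilon^\pi_A.
$$

We omit the subscript $A$ when it is clear.

If a prior is restricted to larger and larger balls and normalized, posterior expectations of bounded functions converge at every $(X,Y)$. The sampling densities for $\mu\in\Theta$ have a common integrable envelope, so $\rho$ converges too. It therefore suffices to prove Theorem 4 and (4) for compactly supported priors, with constants independent of the support.

**Lemma 7.** *Let $k=|A|\ge3$ and $\zeta=w\cdot(X-\theta)-(k-1)/R$. If $H(X)$ is bounded and has a bounded continuous derivative along $w$, then*

$$
E[w\cdot\nabla_XH]=E[H\zeta].
$$

*Moreover, $E\zeta^2\le3$.*

*Proof.* This is Stein's integration by parts [14]. Given $w$ and the coordinates outside $A$, the density of $R$ is proportional to $R^{k-1}\exp(-R^2/2+R\,w\cdot\theta)$. Its logarithmic derivative is $-\zeta$, which gives the identity.

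The boundary terms also vanish for $H=\zeta$, because $k\ge3$. Hence $E\zeta^2=1+(k-1)E[R^{-2}]$. Since $R^2$ stochastically dominates $\chi^2_k$, we have $E[R^{-2}]\le1/(k-2)$. ∎

For the plug-in estimator of Section 3, the error in estimating $w\cdot\theta$ is $\zeta-1/R$, and $w\cdot(Y-\omega)$ is standard normal. Its RMS is therefore at most $\varphi(0)(\sqrt3+2)/\sqrt n\le2/\sqrt n$.

**Lemma 8.** *Let $\pi$ have compact support, and fix $\theta$ and $A$ with $|A|\ge3$. Suppose either that*

*(a) $\omega$ is fixed, and put $\kappa=1$; or that*

*(b) $\omega$ is random with independent coordinates, where $\omega_i/s$ has density $\frac{15}{16}(1-t^2)^2$ on $[-1,1]$ for $i\in A$, and put $\kappa=\sqrt{10}/s$.*

*Then, averaging over $\omega$ and the sample,*

$$
E\,\mathrm{Var}(g'\mid X,Y)\le n^{-1/2}\left(\sqrt3\,\|\hat g\|_2+\kappa+n^{-1/2}\right).
$$

*Proof.* Let $h'=\Phi(u')+\Phi(v')-1$ and $\hat h=E[h'\mid X,Y]\in[-1,1]$.

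Moving $X$ along $w$ leaves $w$ unchanged and tilts the posterior exponentially by $w\cdot\theta'$. Moving $Y$ along $w$ tilts it by $w\cdot\omega'$, and also decreases $u'$ and $v'$ at rate $n^{-1/2}$. With moments taken under the posterior,

$$
\begin{aligned}
w\cdot\nabla_X\hat g&=\tfrac{\sqrt n}{2}\,\mathrm{Cov}(g',u'-v'),\\
w\cdot\nabla_Y\hat h&=\tfrac{\sqrt n}{2}\,\mathrm{Cov}(h',u'+v')-n^{-1/2}E[\varphi(u')+\varphi(v')].
\end{aligned}
$$

The two covariance terms add up to

$$
\sqrt n\,\left[\mathrm{Cov}(\Phi(u'),u')+\mathrm{Cov}(\Phi(v'),v')\right].
$$

Since $\Phi$ is increasing and $\frac12$-Lipschitz, the bracket is at least $2\mathrm{Var}\,\Phi(u')+2\mathrm{Var}\,\Phi(v')\ge\mathrm{Var}\,g'$. Thus

$$
\sqrt n\,\mathrm{Var}(g'\mid X,Y)\le w\cdot\nabla_X\hat g+w\cdot\nabla_Y\hat h+n^{-1/2}.
$$

By Lemma 7, the first term on the right has expectation at most $\sqrt3\|\hat g\|_2$.

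In case (a), the second term has expectation $E[\hat h\,w\cdot(Y-\omega)]\le1$. In case (b), condition on $X$ and the noise $Y-\omega$, and integrate by parts in $\omega$. The coordinates of the score of $\omega_A$ are independent and centered, with variance $10/s^2$. The expectation is therefore at most $\sqrt{10}/s$. ∎

Case (a), together with $|\hat g|\le1$ and (1), gives (4).

The next lemma prevents a prior from imitating a weak signal by placing both class means far from the decision boundary. Write $N(I)$ for the standard normal measure of an interval $I$.

**Lemma 9.** *There are absolute constants $C_0\ge1$ and $\delta_0>0$ with the following property. Let $I_1,I_2,I_3$ be compact intervals. For $j<k$, let $I_{jk}=a_{jk}I_j+b_{jk}I_k$, where $a_{jk},b_{jk}\in[0.7,0.72]$. If all six intervals have normal measure in $[\delta,2\delta]$ for some $0<\delta\le\delta_0$, then each $I_j$ has length at most $C_0N(I_j)$.*

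*Proof.* Let $z(I)$ be the distance of $I$ from zero, and let $\ell(I)$ be the smaller of its length and 1. Then

$$
\ell(I)\,\varphi(z(I)+1)\le N(I)\le\ell(I)\,e^{-z(I)^2/2}. \tag{5}
$$

Let $x_j$ be the point of $I_j$ nearest zero and $z_j=|x_j|$. After relabeling and reflecting, $x_1=z_1\ge z_2\ge z_3$. We show that $z_1$ is bounded.

Suppose that $x_k\le z_1/4$ for some $k\in\{2,3\}$. Then $z(I_{1k})\le0.9z_1$ and $\ell(I_{1k})\ge0.7\ell(I_1)$. By (5),

$$
2\ge N(I_{1k})/N(I_1)\ge0.7\,\varphi(0.9z_1+1)\,e^{z_1^2/2},
$$

which bounds $z_1$.

Otherwise all three intervals lie to the right of zero, and $z_3>z_1/4$. Hence $z_{j+1}\ge z_j/2$ for some $j\in\{1,2\}$. For $I=I_{j,j+1}$ we then have $z(I)\ge1.05z_j$ and

$$
\ell(I)\le\ell(I_j)+\ell(I_{j+1})\le4\delta/\varphi(z_j+1).
$$

By (5), $1\le4e^{-(1.05z_j)^2/2}/\varphi(z_j+1)$. This bounds $z_j$, and $z_1<4z_j$.

In both cases $z_1\le z_*$ for an absolute constant $z_*$. Put $C_0=1/\varphi(z_*+1)$ and $\delta_0=1/(3C_0)$. Then (5) gives $\ell(I_j)\le C_0N(I_j)<1$, so $\ell(I_j)$ is the length of $I_j$. ∎

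### Proof of Theorem 1

Let $k=|A|$, $Z=(X-\theta)_A$, $r^2=|\theta_A|^2+k=E[R^2]$ and $s=1+z$. A 1-Lipschitz function of a standard normal vector has variance at most 1, and deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2}$. Hence, outside an event of probability $8e^{-z^2/2}$,

$$
|\theta\cdot Z|\le rs,\qquad \big||Z|-\sqrt k\big|\le s,\qquad|R-r|\le s,\qquad|w\cdot(Y-\omega)|\le s.
$$

Put $T=w\cdot\theta$ and $\tilde T=(R-k/R)_+$. If $s\le r/2$, then $R\ge r/2$, $T\ge-2s$, and

$$
|R-k/R-T|=\frac{\big|\theta\cdot Z+|Z|^2-k\big|}{R}\le7s.
$$

Thus $|\tilde T-T|\le7s$. If $s>r/2$, the same bound follows from $|T|\le2s$ and $0\le\tilde T\le R\le3s$. By (1), $|\tilde\varepsilon-\varepsilon|\le8s\varphi(0)/\sqrt n$, which proves (3).

For the converse, fix $i\in A$. Take $\omega=0$ and $\theta=te_i$, with $t=\sqrt n/2$ or $t=(\sqrt n+1)/2$. Both parameters lie in $\Theta$. Consider the event

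$$
0\le X_i-\sqrt n/2\le1,\qquad|X_{A\setminus\{i\}}|^2\le2n,\qquad|w\cdot Y|\le1.
$$

The smaller of the two sampling densities has integral at least $c$ over this event. On it, $w_i\ge1/3$ and $|u|,|v|\le2$, so the two true errors differ by at least $\varphi(2)/(6\sqrt n)$. The two mean-square errors of any estimator therefore sum to at least $c/n$. ∎

### Proof of Theorem 2

Suppose that $\rho\to0$ along a subsequence. For $s\in[0,\frac12]$, draw the true means by taking, independently,

$$
\frac{\mu_0-\mu_1}{2}\sim N\left(0,\frac sp I\right),\qquad\frac{\mu_0+\mu_1}{2}\sim N\left(0,\frac{1/2-s}{p}I\right).
$$

Then $P(\mu\in\Theta)\to1$. With $r=\sqrt{s+J}$, the law of large numbers and (1) give $1-\varepsilon\to\Phi(s/r)$ in probability. Hence

$$
E[1-\hat\varepsilon^{\pi}]\to\Phi(r-J/r). \tag{6}
$$

We compute this limit in a second way. Put $x=(\bar x_0-\bar x_1)/2$, $r_p^2=s+p/n$ and $\Lambda_p=\frac12+2p/n$. The law of $\bar x_0$ is $N(0,\Lambda_pI/p)$, which does not depend on $s$. Also,

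$$
x=\frac{r_p^2}{\Lambda_p}\bar x_0+r_p\sqrt{1-r_p^2/\Lambda_p}\ \frac{Z}{\sqrt p},
$$

where $Z$ is standard normal and independent of $\bar x_0$.

Draw $\xi\sim N(\mu_0',I)$ and put $e=\xi-\bar x_0$. The estimated probability of correctly classifying class 0 is the conditional probability, given the sample, that $x\cdot e+|x|^2>0$.

Because the prior is a product, $e$ is generated from $\bar x_0$ alone. Thus $Z$ is independent of $(\bar x_0,e)$, and the law of

$$
a_p=\frac{\sqrt p}{|e|}\left(1+\frac{\bar x_0\cdot e}{\Lambda_p}\right)
$$

does not depend on $s$. Furthermore $|x|^2=r_p^2+o_P(1)$. Since $e$ contains an independent standard normal summand, $P(|e|\ge\sqrt p/2)\to1$. It follows that

$$
P(x\cdot e+|x|^2>0)=E\,\Phi(z(r)a_p)+o(1),\qquad z(r)=\frac{r}{\sqrt{1-r^2/\Lambda}},\quad\Lambda=\tfrac12+2J.
$$

The same calculation applies to class 1. Along a further subsequence, the average of the two laws of $a_p$ converges weakly to a probability measure $\nu$ on $[-\infty,\infty]$. By (6),

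$$
\int\Phi(z(r)a)\,d\nu(a)=\Phi(r-J/r)\qquad\text{for }J\le r^2\le J+\tfrac12. \tag{7}
$$

The functions $z\mapsto\Phi(za)$, for real $a$, are holomorphic and uniformly bounded on the sector $|\mathrm{Im}\,z|<\frac12\mathrm{Re}\,z$. Atoms at $\pm\infty$ contribute constants. Both sides of (7) are therefore real analytic on $(0,\sqrt\Lambda)$, and they agree on that whole interval.

Letting $r\downarrow0$ gives $\frac12\nu(\mathbb R)+\nu(\{+\infty\})=0$. So $\nu$ is concentrated at $-\infty$, and the left side of (7) vanishes identically. This is a contradiction. ∎

### Proof of Theorem 3

Let $\lambda=\sqrt{n\log2M}$, and define

$$
U_A=\lambda(\varepsilon_A-\tilde\varepsilon_A),\qquad \hat U_A^\pi=E_\pi[U_A\mid S_n]=\lambda(\hat\varepsilon_A^\pi-\tilde\varepsilon_A).
$$

Write $E_\mu$ for expectation given $\mu$, and $E_\pi$ for expectation with $\mu\sim\pi$. By (3), $E_\mu e^{|U_A|}\le K:=(2M)^C$ for all $\mu$ and $A$.

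Consider the Bregman divergence

$$
D(a,b)=\cosh a-\cosh b-(a-b)\sinh b=\int_a^b(t-a)\cosh t\,dt.
$$

For any bounded statistic $H$,

$$
E_\pi D(U_A,H)=E_\pi D(U_A,\hat U^\pi_A)+E_\pi D(\hat U_A^\pi,H)\ge E_\pi D(U_A,\hat U_A^\pi). \tag{8}
$$

Let $V(\pi)=\sum_AE_\pi D(U_A,\hat U_A^\pi)$. Taking $H=0$ in (8) gives $V(\pi)\le MK$.

For almost every sample, $U_A$ and the likelihood are continuous in $\mu$, and the likelihood is positive. Also $|U_A|\le\lambda$. Dominated convergence shows that $V$ is weakly continuous on the compact set of probability measures on $\Theta$. Let $\pi$ maximize it.

Fix $\mu\in\Theta$ and put $\pi_t=(1-t)\pi+t\delta_\mu$. By (8),

$$
V(\pi)\ge V(\pi_t)\ge(1-t)V(\pi)+t\sum_AE_\mu D(U_A,\hat U_A^{\pi_t}).
$$

Rearranging, dividing by $t$ and letting $t\downarrow0$, bounded convergence gives

$$
\sum_AE_\mu D(U_A,\hat U^\pi_A)\le V(\pi)\le MK. \tag{9}
$$

If $|b|>|a|+1$, the integral formula gives $D(a,b)\ge\frac12\cosh(|b|-1)$. Hence, for all $a$ and $b$,

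$$
e^{|b|}\le e^{|a|+1}+4e\,D(a,b).
$$

Let $Z=\max_A\max(|U_A|,|\hat U_A^\pi|)$. By (9), $E_\mu e^Z\le15MK$. Markov's inequality then gives $\|Z\|_2\le\log(15MK)+\sqrt2\le C\log2M$. The theorem follows because $\max_A|\hat\varepsilon^\pi_A-\varepsilon_A|\le2Z/\lambda$. ∎

### Proof of Theorem 4

Suppose that the theorem is false. Then along some sequence of problems and compactly supported priors,

$$
\beta:=\rho\Big/\sqrt{\min(d,n)/n}\to0.
$$

Theorem 1 gives $\beta\ge c/\sqrt{\min(d,n)}$. Put $m=\lceil\beta\min(d,n)\rceil$ and $\eta=\sqrt{m/n}$. Then eventually $3m\le d$, and

$$
m\to\infty,\qquad\eta\to0,\qquad\rho=o(\eta).
$$

*Step 1: a random choice of the true means.* Let $a=1/(8C_0)$, with $C_0$ from Lemma 9. Take disjoint groups $Q_1,Q_2,Q_3\subseteq\{1,\dots,d\}$, each of size $m$.

On these groups, let the $\theta_i$ be independent and symmetric, with $|\theta_i|$ equal to $0,1,2$ with probabilities $1-a-2a^2,\ a,\ 2a^2$. Independently, draw the $\omega_i$ as in Lemma 8(b) with $s=1/(2\eta)$. Set all other coordinates to zero. Since $|\theta|=o(\sqrt n)$ and $|\omega|\le\sqrt{3n}/2$, eventually every such $\mu$ lies in $\Theta$.

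Define

$$
B=\{i\in Q_1:|\theta_i|=1\},\qquad G_j=\{i\in Q_j:|\theta_i|\ne1\}.
$$

We use seven feature sets: $B$, the three $G_j$, and their three pairwise unions. Each is fixed once $\mu$ is given, and each has at least three elements with probability tending to one. By the law of large numbers, in probability,

$$
\frac{X_B\cdot\theta}{m}\to a,\quad\frac{R_B^2}{m}\to2a,\quad\frac{X_{G_j}\cdot\theta}{m}\to8a^2,\quad\frac{R_{G_j}^2}{m}\to1-a+8a^2. \tag{10}
$$

For each of the seven sets, $u_A$ and $v_A$ tend to zero in probability. By (2),

$$
g_A=(1+o_P(1))\,\frac{2\varphi(0)\,X_A\cdot\theta}{\sqrt n\,R_A}. \tag{11}
$$

In particular $g_A/\eta$ has a positive limit. The limit is the same for the three $G_j$, and it is $\sqrt2$ times larger for their pairwise unions.

*Step 2: a posterior draw reproduces these values.* Condition on $\theta$. We have $|g_A|\le C\eta$ and $\|\hat g_A-g_A\|_2\le2\rho=o(\eta)$. Lemma 8(b) gives

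$$
E\,\mathrm{Var}(g'_A\mid X,Y)\le C\eta/\sqrt n=C\eta^2/\sqrt m=o(\eta^2).
$$

These bounds are uniform in $\theta$ when $|A|\ge3$. Consequently, for all seven sets,

$$
g'_A=(1+o_P(1))\,g_A. \tag{12}
$$

*Step 3: comparison of the two signals.* When $g'_B>0$, we have $g_B'\le\varphi(0)(u_B'-v_B')$. Thus (2) and (10)–(12) give

$$
X_B\cdot\theta'\ge(a-o_P(1))\,m.
$$

With probability tending to one, $I_j=[v'_{G_j},u'_{G_j}]$ is an interval of normal measure $g'_{G_j}$. Both $R_Au'_A$ and $R_Av'_A$ are additive over disjoint sets. The interval belonging to $G_j\cup G_k$ is therefore

$$
\frac{R_{G_j}I_j+R_{G_k}I_k}{\sqrt{R_{G_j}^2+R_{G_k}^2}},
$$

and both coefficients tend to $1/\sqrt2$.

By (12), Lemma 9 applies with probability tending to one. It gives $u'_{G_1}-v'_{G_1}\le C_0g'_{G_1}$, so

$$
X_{G_1}\cdot\theta'\le\left(8C_0\varphi(0)a^2+o_P(1)\right)m=\left(\varphi(0)a+o_P(1)\right)m.
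$$

Since $\varphi(0)<1/2$,

$$
P(X_B\cdot\theta'>am/2)\to1,\qquad P(X_{G_1}\cdot\theta'<am/2)\to1. \tag{13}
$$

*Step 4: nested copies of $B$ and $G_1$.* Given $(X,Y,\mu')$, the events $\{i\in B\}$, for $i\in Q_1$, are independent with probabilities $q(X_i)$, where

$$
q(x)=\frac{ae^{-1/2}\cosh x}{1-a-2a^2+ae^{-1/2}\cosh x+2a^2e^{-2}\cosh2x}.
$$

We have $q\le1/2$, because

$$
1-a-2a^2+2a^2e^{-2}\cosh2x\ \ge\ \tfrac12+2a^2e^{-2}\cosh^2x\ \ge\ 2ae^{-1}\cosh x\ \ge\ ae^{-1/2}\cosh x.
$$

Let the $V_i$ be independent uniform variables on $[0,1]$, independent of everything else. Define

$$
B^*=\{i\in Q_1:V_i<q(X_i)\},\qquad G^*=\{i\in Q_1:V_i<1-q(X_i)\}.
$$

Then $B^*\subseteq G^*$. Moreover $(X,\mu',B^*)$ has the law of $(X,\mu',B)$, and $(X,\mu',G^*)$ has the law of $(X,\mu',G_1)$. With $T=G^*\setminus B^*$, (13) implies

$$
P(X_T\cdot\theta'<0)\to1. \tag{14}
$$

*Step 5: monotonicity of the posterior.* Let $\tilde X$ be $X$ with its signs reversed on $T$. The set $T$ depends only on $V$ and the magnitudes $|X_i|$. Given these and $Y$, the signs of $X$ are independent and fair. Hence $(\tilde X,Y,T)$ has the law of $(X,Y,T)$.

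The posterior at $(X,Y)$ is the posterior at $(\tilde X,Y)$ tilted by $\exp(2X_T\cdot\theta')$. This tilt is increasing in $X_T\cdot\theta'$, so

$$
\pi(X_T\cdot\theta'<0\mid X,Y)\le\pi(X_T\cdot\theta'<0\mid\tilde X,Y)=\pi(\tilde X_T\cdot\theta'>0\mid\tilde X,Y).
$$

Averaging gives $P(X_T\cdot\theta'<0)\le P(X_T\cdot\theta'>0)$. The left side is then at most $1/2$, contradicting (14). ∎

### Proof of Theorem 6

Sufficiency follows from Theorem 3. For necessity, suppose that $\rho\to0$ while $p^{-1}\log|\mathcal A_p|$ stays bounded away from zero along a subsequence.

A set $Q$ is *shattered* if each of its subsets has the form $A\cap Q$ with $A\in\mathcal A_p$. By the Sauer–Shelah lemma [15], the largest size $d$ of a shattered set satisfies $|\mathcal A_p|\le\sum_{j\le d}\binom pj$. Hence some $Q$ of size $d\ge c_1p$ is shattered, where $c_1>0$ does not depend on $p$.

For each $\sigma\in\{-1,1\}^Q$, choose $A(\sigma)\in\mathcal A_p$ with $A(\sigma)\cap Q=\{j:\sigma_j=1\}$. The part of $A(\sigma)$ outside $Q$ is arbitrary, and Step 2 is needed to control it.

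Fix $t\in(0,1]$ with $t^2<1/(2J)$. Draw $\sigma$ uniformly. Let $\theta_j=\pm t$, with independent fair signs, when $j\in Q$ and $\sigma_j=1$. Set the other coordinates of $\theta$, and all of $\omega$, to zero. Eventually $\mu\in\Theta$. Put $A_\pm=A(\pm\sigma)$, so that $\theta_{A_+}=\theta$ and $\theta_{A_-}=0$.

*Step 1: consequences of consistency.* By Lemma 8(a) and $\rho\to0$, we have $g'_{A_\pm}-g_{A_\pm}\to0$ in probability. With probability tending to one, both sets satisfy

$$
R\le2\sqrt p,\qquad |u|,|v|\le2,\qquad |u'|,|v'|\le L+1.
$$

On $A_-$ we have $g=0$ and $|g'|\ge\varphi(L+1)|u'-v'|$. By (2), $X_{A_-}\cdot\theta'=o_P(p)$.

On $A_+$ we have $X\cdot\theta=t^2d/2+o_P(p)$ and $g\ge\varphi(2)(u-v)$. So $g$ is bounded away from zero, and $0<g'\le\varphi(0)(u'-v')$, with probability tending to one. By (2), $X_{A_+}\cdot\theta'\ge e^{-2}t^2d/2-o_P(p)$.

Since $|X_A\cdot\theta'|\le L\sqrt n\,|X|$, these quantities are uniformly integrable after division by $p$. Therefore

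$$
E[X_{A_+}\cdot\theta']-2E[X_{A_-}\cdot\theta']\ge\frac{c_1t^2}{15}\,p-o(p). \tag{15}
$$

*Step 2: membership probabilities.* Given $(X,Y,\mu')$, the $\sigma_j$ are independent with means

$$
\psi_j=\tanh\left(\tfrac12\log\cosh(tX_j)-\tfrac14t^2\right).
$$

The $\psi_j$ are independent, identically distributed and centered. They depend only on $|X_j|$ and satisfy $|\psi_j|\le t^2(1+X_j^2)/4$. Thus $\alpha:=7\|\psi_j\|_8^2\le Ct^4$. Take $t$ small enough that $\alpha\le1$.

Let $F_i(x)=\sum_{S\subseteq Q}f_{i,S}\prod_{j\in S}x_j$ be the multilinear extension of $\sigma\mapsto\mathbf 1\{i\in A(\sigma)\}$, and put $f_i=f_{i,\emptyset}$. Then

$$
P(i\in A_\pm\mid X,Y,\mu')=F_i(\pm\psi),
$$

and Parseval's identity gives $\sum_Sf_{i,S}^2=f_i$.

We use the following inequality [16]: if $q\ge2$ and $E[Z_2\mid Z_1]=0$, then $\|Z_1+Z_2\|_q^2\le\|Z_1\|_q^2+(q-1)\|Z_2\|_q^2$. Apply it with $q=8$, one variable at a time, as in the usual proof of hypercontractivity. This yields

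$$
\|F_i(\pm\psi)-f_i\|_8^2\le\sum_{S\ne\emptyset}\alpha^{|S|}f_{i,S}^2\le Ct^4f_i.
$$

Let $\Delta_i=(F_i(\psi)-f_i)-2(F_i(-\psi)-f_i)$. If $f_i>0$, then

$$
F_i(\psi)-2F_i(-\psi)=\Delta_i-f_i\le r_i:=\frac{\Delta_i^2}{4f_i},\qquad\|r_i\|_4\le Ct^4. \tag{16}
$$

If $f_i=0$, then $F_i\equiv0$ and we take $r_i=0$.

*Step 3: monotonicity of the posterior.* Define

$$
b_i=E\left[\operatorname{sign}(X_i)\,\theta'_i\ \middle|\ |X_1|,\dots,|X_p|\right].
$$

The posterior mean of $\theta_i'$ is nondecreasing in $X_i$, since its derivative is a posterior variance. The sign of $X_i$ is fair given $|X_i|$, the other coordinates of $X$, and $Y$. Hence $b_i\ge0$. Also $\sum_ib_i^2\le L^2n$, because the prior is supported on $\Theta_L$.

By (16) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
E[X_{A_+}\cdot\theta']-2E[X_{A_-}\cdot\theta']
&=\sum_iE\left[(F_i(\psi)-2F_i(-\psi))\,|X_i|\,b_i\right]\\
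&\le L\sqrt n\left(\sum_iE[r_i^2X_i^2]\right)^{1/2}\le CLt^4\sqrt{np}.
\end{aligned}
$$

Comparison with (15) gives $c_1t^2\le CLt^4/\sqrt J$. The constants $c_1,C,L,J$ do not depend on $t$, so this fails for small $t$. ∎
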